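# No-gap second-order conditions for regular set-valued optimization problems under the set criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We study constrained set-valued problems in which images are compared by Kuroiwa's lower set relation. By localizing a second-order directional derivative of Taa, we obtain a Fritz John rule in normed spaces that contains his parabolic rule and needs no Lipschitz assumption. The main result is a converse. Suppose that the decision space has finite dimension $n$, that the data are second-order regular and that a Slater-type condition holds. Then strict minimality of order two is equivalent to a Karush–Kuhn–Tucker inequality involving, for each critical direction, $n$ pieces of the image. The multipliers give the exact growth modulus, and the number $n$ cannot be lowered. In finite dimensions we prove regularity for two classes of objectives with compactly generated image. One of them consists of piecewise $C^2$, possibly nonconvex, fronts with transversal sheets and seams. For these fronts the conditions are explicit and contain a correction term made of harmonic means of one-sided slopes.

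**Keywords** Set criterion · Second-order directional derivatives · No-gap optimality conditions · Quadratic growth

**Mathematics Subject Classification** 54C60 · 90C46 · 49J53

## 1 Introduction

In the set criterion of Kuroiwa [9], a feasible point is judged by its whole image set. The first-order theory of this criterion is well developed. Ha [4] and Burlică et al. [3] obtained primal conditions from directional derivatives based on Hausdorff-type distances and on the excess. Jahn [7] derived Karush–Kuhn–Tucker conditions by vectorization, and Bouza et al. [2] proved a Fermat rule for Lipschitzian maps. Beyond first order, Yao and Li [16] studied a solution notion built on coradiant sets, and Ha [5] gave conditions for strict efficiency in terms of a high-order directional derivative.

The closest work is that of Taa [15], who extended the derivatives of [3] to second order. For Lipschitzian data, under a convexity assumption, he proved second-order multiplier rules [15, Propositions 7 and 9]. He left sufficient conditions in multiplier form for later work. His primal sufficient condition [15, Proposition 6] uses a different derivative and is far from necessary. Indeed, its proof yields $F(x)\subset F(\bar x)+\operatorname{int}C$ for all feasible $x\ne\bar x$ near $\bar x$, which excludes every trade-off.

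The aim of this paper is to close the gap between necessary and sufficient conditions with a single derivative. We prove the following.

- A necessary multiplier rule holds in normed spaces, on any convex part of the range of the derivative (Proposition 5). It contains [15, Proposition 7], needs no Lipschitz assumption, and is strictly stronger.
- If $\dim X=n$ and the data are second-order regular, the strict form of the rule is sufficient. Under a Slater-type condition it characterizes strict minimality of order two and gives the exact growth modulus (Proposition 6, the main result). For each direction $n$ test sets suffice, and this is sharp.
- In finite dimensions, regularity holds for objectives whose compactly generated image is locally of one of two types, and the derivative is then computed explicitly (Proposition 2, Corollary 1). The first type covers moving polyhedra and convex values with smooth support function. The second covers piecewise smooth fronts with transversal corners and jumps of curvature.

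Several tools are borrowed. Our regularity is modelled on that of Bonnans, Cominetti and Shapiro [1], and the use of Helly's theorem goes back to Levin [10]. The correction term is a form of the envelope-like effect of Kawasaki [8]. Related expansions of optimal values, for $C^2$ data, are due to Shapiro [13, 14] and to Rückmann and Shapiro [12]. In our setting the underlying max–min function is only piecewise smooth, and its maximum is attained on the whole front. To our knowledge, the closed formula for the correction term and the resulting characterization under the set criterion are new.

Section 2 fixes the notation. The localized derivatives are defined and computed in Sect. 3. Section 4 contains the primal conditions, and Sect. 5 the dual conditions and the examples.

## 2 Preliminaries

Let $X,Y,Z$ be nonzero real normed spaces, and let $\mathbb B$ denote closed unit balls. The cones $C\subset Y$ and $Q\subset Z$ are pointed, closed and convex, with nonempty interiors and positive polars $C^+$ and $Q^+$. We write $e(A_1,A_2):=\sup_{y\in A_1}d(y,A_2)$ for the excess, and we use $\inf\emptyset=d(y,\emptyset)=+\infty$.

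Fix $\bar c\in\operatorname{int}C$ and $\beta>0$ with $\bar c+\beta\mathbb B\subset C$. If $M=M+C$ and $r>0$, then

$$d(y,M)<\beta r\ \Longrightarrow\ y+r\bar c\in M\ \Longrightarrow\ d(y,M)\le r\|\bar c\|. \tag{1}$$

Let $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ have nonempty values, and put $F_C:=F+C$ and $G_Q:=G+Q$. Given $S\subset X$, we minimize $F$ on

$$B:=\{x\in S: G(x)\cap -Q\ne\emptyset\}=\{x\in S:0\in G_Q(x)\}.$$

Fix $\bar x\in B$ and put $D:=F_C(\bar x)$. We use the standard scalarization (compare [2]) and its growth modulus

$$\varphi(x):=\inf\{r\in\mathbb R: D+r\bar c\subset F_C(x)\},\qquad \gamma:=\liminf_{x\to\bar x,\ x\in B\setminus\{\bar x\}}\frac{\varphi(x)}{\|x-\bar x\|^2}.$$

**Definition 1** The point $\bar x$ is

(i) a *local weak l-minimal point* if $F(\bar x)\not\subset F(x)+\operatorname{int}C$ for all $x\in B$ near $\bar x$;

(ii) a *strict local l-minimal point of order two* if $\gamma>0$. Equivalently, for some $\rho>0$ one has $F(\bar x)+\rho\|x-\bar x\|^2\bar c\not\subset F(x)+C$ for all $x\in B\setminus\{\bar x\}$ near $\bar x$.

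In case (i), $\varphi\ge0$ on $B$ near $\bar x$, so $\gamma\ge0$. We assume throughout that $\varphi(\bar x)=0$. This is automatic in case (i), and also when $D=A+C$ with $A$ bounded.

A *$v$-sequence* is a sequence

$$x_j=\bar x+t_jv+t_j^2w_j,\qquad t_j>0,\quad t_j\to0,\quad t_jw_j\to0 .$$

The contingent cone $K(S,\bar x)$ is the set of $v$ for which $S$ contains a $v$-sequence. The second-order contingent set $K^2(S,\bar x,v)$ is the set of $w$ for which $S$ contains a $v$-sequence with $w_j\to w$.

**Definition 2** A unit vector $v$ is *$F$-critical* if $\liminf_{t\downarrow0,z\to v}t^{-1}\varphi(\bar x+tz)\le0$. It is *critical* if, in addition, $v\in K(S,\bar x)$ and $\liminf_{t\downarrow0,z\to v}t^{-1}d(0,G_Q(\bar x+tz))=0$. The set of critical vectors is denoted by $\mathcal K$.

The following variant of Levin's argument [10] needs no closedness.

**Lemma 1** *Let $\dim X=n$, $v\neq0$, and let $\Omega$ be a nonempty compact space. Let $W$ and $W_\omega$, $\omega\in\Omega$, be convex subsets of $X$. Suppose that $W_\omega+\mathbb Rv=W_\omega$ and that $\{\omega:w\in W_\omega\}$ is open for every $w$. If $W\cap\bigcap_\omega W_\omega=\emptyset$, then $W\cap W_{\omega_1}\cap\dots\cap W_{\omega_n}=\emptyset$ for some $\omega_1,\dots,\omega_n$.*

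*Proof* Suppose not. By openness and the compactness of $\Omega^n$, there is a finite set $W'\subset W$ that meets every intersection of $n$ sets $W_\omega$. The polytopes $\operatorname{conv}(W'\cap W_\omega)$ are finite in number, and any $n$ of them meet. By Helly's theorem, their images in the $(n-1)$-dimensional space $X/\mathbb Rv$ have a common point. A preimage of it in $\operatorname{conv}W'\subset W$ lies in every $W_\omega+\mathbb Rv=W_\omega$, a contradiction. □

## 3 Localized second-order directional derivatives

The derivative $D^2_{H_-}F(\bar x,v,v')(w)$ of [15] is the set of $w'$ such that

$$t^{-2}e\big(F(\bar x)+tv'+t^2w',\,F(\bar x+tv+t^2u)\big)\to0\quad\text{as } t\downarrow0,\ u\to w.$$

It moves the whole image by one vector. We split it into local parts.

**Definition 3** For $\emptyset\neq E\subset D$ put $E_\delta:=\{y\in D:d(y,E)<\delta\}$. For $v,w\in X$ define

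$$\Delta^v_E(w):=\Big\{w'\in Y:\lim_{\delta\downarrow0,\,t\downarrow0,\,u\to w}t^{-2}e\big(E_\delta+t^2w',F_C(\bar x+tv+t^2u)\big)=0\Big\},$$

$$\Delta^v_G(w):=\Big\{w''\in Z:\lim_{t\downarrow0,\,u\to w}t^{-2}d\big(t^2w'',G_Q(\bar x+tv+t^2u)\big)=0\Big\}.$$

We write $\Delta_a^v$ for $\Delta^v_{\{a\}}$, and omit $v$ when it is clear.

By (1), $w'\in\Delta_E(w)$ if and only if for every $\varepsilon>0$ there is $\delta>0$ with

$$E_\delta+t^2(w'+\varepsilon\bar c)\subset F_C(\bar x+tv+t^2u)\quad\text{whenever } 0<t<\delta,\ \|u-w\|<\delta. \tag{2}$$

**Definition 4** A *test family* is a family $\mathcal E$ of nonempty subsets of $D$ whose union $A$ satisfies $D=A+C$, and which either is finite or consists of the singletons of a compact set $A$. We give $\mathcal E$ the discrete topology or the topology of $A$, respectively.

Thus $\{D\}$ is always a test family, and so are the singletons of $F(\bar x)$ when this set is compact.

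**Proposition 1** *Let $v,w\in X$.*

(a) *$\Delta_E(w)$ and $\Delta_G(w)$ are closed, $\Delta_E(w)+C=\Delta_E(w)$, and $\Delta_E(w+\alpha v)=\Delta_E(w)$ for all $\alpha\in\mathbb R$.*

(b) *If $w'\in\Delta_a(w)$ and $\varepsilon>0$, then $w'+\varepsilon\bar c\in\Delta_{a'}(w)$ for all $a'\in D$ near $a$.*

(c) *For every test family, $\bigcap_{E\in\mathcal E}\Delta_E(w)=\Delta_D(w)=D^2_{H_-}F_C(\bar x,v,0)(w)$.*

(d) *If $v'\in-C$ and $v''\in-Q$, then*

$$D^2_{H_-}F_C(\bar x,v,v')(w)-K(-C,v')\subset\Delta_D(w),$$

$$D^2_{H_-}G_Q(\bar x,v,v'')(w)-K(-Q,v'')\subset\Delta_G(w).$$

*Proof* (a) Only the last assertion needs an argument. With $t':=t+\alpha t^2$ we have $tv+t^2(u+\alpha v)=t'v+t'^2(t/t')^2u$, and $t'/t\to1$.

(b) Use (2) and the inclusion $\{a'\}_{\delta/2}\subset\{a\}_\delta$ for $\|a'-a\|<\delta/2$.

(c) Let $w'$ lie in the intersection and let $\varepsilon>0$. Finitely many of the sets $E_\delta$ given by (2) cover $A$. Adding $C$, we obtain (2) for $D$. The rest follows from the definitions.

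(d) The vectors $y=-\alpha(c+v')$, with $\alpha\ge0$ and $c\in C$, are dense in $K(-C,v')$. For small $t$,

$$t^2(w'-y)-(tv'+t^2w')=\alpha t^2c-(t-\alpha t^2)v'\in C.$$

Together with closedness, this proves the first inclusion. The second follows in the same way, since $0\in G_Q(\bar x)$. □

**Definition 5** Fix a test family $\mathcal E$. The map $F$ is *regular in the direction $v$* if, for every $E\in\mathcal E$:

(R1) $\Delta_E$ has convex graph, and for some $L$ one has $\Delta_E(w_1)\subset\Delta_E(w_2)+L\|w_1-w_2\|\mathbb B$ for all $w_1,w_2$;

(R2) $d(w',\Delta_E(w_j))\to0$ for every $w'\in Y$ and every $v$-sequence with $D+t_j^2w'\subset F_C(x_j)$.

The map $G$ is regular in the direction $v$ if $\Delta_G$ satisfies (R1) and $d(0,\Delta_G(w_j))\to0$ for every $v$-sequence with $0\in G_Q(x_j)$. The set $S$ is regular in the direction $v$ if $K^2(S,\bar x,v)$ is convex and $d(w_j,K^2(S,\bar x,v))\to0$ for every $v$-sequence in $S$.

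**Remark 1** For the constraints these are familiar assumptions. Convex sets that are second-order regular in the sense of [1], such as polyhedra, are regular. So is $G=\{g\}$ when $g$ is $C^2$ and $Q$ is polyhedral. In that case, for critical $v$,

$$\Delta_G(w)=\nabla g(\bar x)w+\tfrac12\nabla^2g(\bar x)(v,v)-K^2(-Q,g(\bar x),\nabla g(\bar x)v).$$

The real issue is the regularity of $F$. In the rest of this section $X=\mathbb R^n$ and $Y=\mathbb R^m$, and $U$ and $O$ denote open neighborhoods of $\bar x$ and of a point $a\in D$.

**Definition 6** The point $a$ is of *type I* if there are a compact metric space $T$ and $C^2$ functions $h_\tau$ on some $U\times O$, $\tau\in T$, with the following properties.

- The maps $h_\tau,\nabla h_\tau,\nabla^2h_\tau$ are jointly continuous in $(\tau,x,y)$.
- On $U\times O$, $y\in F_C(x)$ if and only if $h_\tau(x,y)\ge0$ for all $\tau$.
- $\nabla_yh_\tau(\bar x,a)\bar c=1$ whenever $h_\tau(\bar x,a)=0$.
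- With $\Lambda:=\{0\}\cup\{\nabla_xh_\tau(\bar x,y):\tau\in T,\ y\in D\cap O,\ h_\tau(\bar x,y)=0\}$, there is $L$ such that

$$d(\nabla_xh_\tau(\bar x,y),\Lambda)\le L\,h_\tau(\bar x,y)\quad\text{for all }\tau\in T\text{ and all }y\in D\text{ near }a. \tag{3}$$

Let $\mathcal P$ be a family of subsets of $\{1,\dots,k\}$ that is closed under taking supersets. A set $P$ is *pivotal for $i$* if $P\notin\mathcal P$ and $P\cup\{i\}\in\mathcal P$.

**Definition 7** The point $a$ is of *type II* if there are $k\in\{1,\dots,m\}$, such a family $\mathcal P$ in which every $i\le k$ has a pivotal set, and a $C^1$ map $H=(h_1,\dots,h_m)$ on some $U\times O$, with the following properties.

- $H(\bar x,a)=0$, the matrix $\nabla_yH(\bar x,a)$ is invertible, and $\nabla_yh_i(\bar x,a)\bar c=1$ for $i\le k$.
- On $U\times O$, $y\in F_C(x)$ if and only if $\{i\le k:h_i(x,y)\ge0\}\in\mathcal P$.
- On each *cell* $\{(x,y):\epsilon_lh_l(x,y)\ge0\text{ for all }l>k\}$, where $\epsilon_l=\pm1$, each of $h_1,\dots,h_k$ coincides with a $C^2$ function defined on $U\times O$.

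We call $h_1,\dots,h_k$ the *sheets* and $h_{k+1},\dots,h_m$ the *seams*. Thus $F_C(x)$ is built from the sets $\{h_i\ge0\}$ by unions and intersections, and the curvature of a sheet may jump across a seam.

**Remark 2** (a) Suppose that $F(\bar x)$ is compact and the sets $F_C(x)$ are closed and convex. Let $T:=\{\lambda\in C^+:\langle\lambda,\bar c\rangle=1\}$, and suppose that $\sigma(x,\lambda):=\inf\langle\lambda,F(x)\rangle$ is $C^2$ in $x$, with $\sigma$ and these derivatives jointly continuous. Then every $a\in D$ is of type I, with $h_\lambda=\langle\lambda,y\rangle-\sigma(x,\lambda)$ and $O=Y$. Indeed, the left side of (3) vanishes. This covers single-valued $C^2$ maps and nondegenerate ellipsoids with $C^2$ data, for any cone $C$.

(b) Suppose that $F_C(x)=\{y:M(x)y\ge g(x)\}$, where $M,g$ are $C^2$ and $M(\bar x)$ has no zero row. After scaling the rows, every $a\in D$ is of type I. For a row active at $a$, (3) follows from Hoffman's error bound [6] for the corresponding face of $D$. For the other rows it is trivial. No rank condition is needed.

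(c) Let $C=\mathbb R^m_+$ and $F(x)=f(x,\mathcal U)$, where $f$ is $C^2$ and the compact set $\mathcal U$ is given by finitely many $C^2$ inequalities. Then $y\in F_C(x)$ if and only if the program

$$\min\{r:f(x,u)\le y+r\bar c,\ u\in\mathcal U\}$$

has a nonpositive value. Let $a\in\partial D$, and suppose that at $(\bar x,a)$ this program has exactly $k$ solutions. Suppose that each satisfies the linear independence condition and the strong second-order sufficient condition, with at most one active constraint having zero multiplier.

By strong regularity [11], the $k$ local optimal values are $C^1$. Each is $C^2$, or consists of two $C^2$ pieces joined along the zero set of a $C^1$ function, namely the multiplier of that constraint when it is imposed as an equation. If the $y$-gradients of the local values and of these functions are independent, then $a$ is of type II. The sheets are the negatives of the local values, $\mathcal P$ consists of all nonempty sets, and missing seams are chosen affine.

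Fix a unit vector $v$. At a point of type II, the map $(t,y)\mapsto(t,H(\bar x+tv,y))$ is a $C^1$ diffeomorphism near $(0,a)$. Define the velocity $V$ near the origin of $\mathbb R\times\mathbb R^m$ by

$$V\big(t,H(\bar x+tv,y)\big):=\nabla_xH(\bar x+tv,y)v,\qquad b:=V(0,0).$$

For $i\le k$, the function $V_i$ is continuous and coincides with a $C^1$ function on each cell $\{\epsilon_ls_l\ge0,\ l>k\}$. Hence $V_i$ is Lipschitzian near the origin. For the same reason, $\nabla h_i$ is Lipschitzian near $(\bar x,a)$. If $P$ is pivotal for $i$, put

$$\Sigma_i(P):=\{s\in\mathbb R^m: s_i=0,\ s_l\ge0\text{ for }l\in P,\ s_l\le0\text{ for }l\le k,\ l\notin P\}.$$

The union $\Sigma_i$ of these cones represents the visible part of the $i$th sheet.

We say that $v$ satisfies the *sign condition* at $a$ in the following cases:

- in type I, if $\langle\xi,v\rangle\ge0$ for all $\xi\in\Lambda$;
- in type II, if $V_i(0,s)\ge0$ for all $i\le k$ and all small $s\in\Sigma_i$.

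**Lemma 2** *An $F$-critical vector satisfies the sign condition at every point of type I or II.*

*Proof* Otherwise there are $y\in D\cap O$ and a function $h=h_\tau$ or $h=h_i$ with $h(\bar x,y)=0$ and $\nabla_xh(\bar x,y)v<0$. In type II we have $H(\bar x,y)\in\Sigma_i(P)$ for some $P$, and by continuity we may assume that the other sheets do not vanish at $(\bar x,y)$.

Fix a small $r>0$. For small $t>0$ and $z$ near $v$ we have $h(\bar x+tz,y+tr\bar c)<0$, and in type II the other sheets keep their signs. Thus $y+tr\bar c\notin F_C(\bar x+tz)$. Hence $\varphi(\bar x+tz)\ge tr$, a contradiction. □

Assume the sign condition at a point of type II. Then $b_i\ge0$ for all $i\le k$. Let $i\le k$ satisfy $b_i=0$, and let $l\ne i$. Denote by $\psi_{il}(r)$ the directional derivative of $V_i(0,\cdot)$ at $0$ in the direction $r\mathbf e_l$, where $\mathbf e_l$ is the $l$th unit vector. Put

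$$\alpha_{il}^\pm:=\begin{cases}\psi_{il}(\pm1)&\text{if }\pm\mathbf e_l\in\Sigma_i,\\+\infty&\text{otherwise.}\end{cases}$$

Both numbers are nonnegative, and at least one is finite. With $1/0=\infty$ and $1/\infty=0$, define the correction term

$$\kappa_i:=\frac12\sum_{l\ne i}|b_l|\,\pi_{il},\qquad \pi_{il}:=\Big(\frac1{\alpha_{il}^+}+\frac1{\alpha_{il}^-}\Big)^{-1}. \tag{4}$$

Finally, consider the functions $h=h_\tau$ (type I) or $h=h_i$, $i\le k$ (type II), for which $h(\bar x,a)=0$ and $\nabla_xh(\bar x,a)v=0$. Let $\Gamma(a,v)$ be the compact, possibly empty, set of the associated triples $(\lambda,p,q)$, where

$$\lambda:=\nabla_yh(\bar x,a),\quad p:=-\nabla_xh(\bar x,a),\quad q:=\begin{cases}-\frac12\nabla^2_{xx}h_\tau(\bar x,a)(v,v)&\text{in type I},\\[2pt]-\frac12\partial_tV_i(0,0)-\kappa_i&\text{in type II}.\end{cases} \tag{5}$$

**Proposition 2** *Let $a$ be of type I or II, and let the unit vector $v$ satisfy the sign condition at $a$. Then*

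$$\Delta_a^v(w)=\{w':\langle\lambda,w'\rangle\ge\langle p,w\rangle+q\ \text{ for all }(\lambda,p,q)\in\Gamma(a,v)\}, \tag{6}$$

*and (R1), (R2) hold for $E=\{a\}$.*

*Proof* Since $\Gamma(a,v)$ is compact and $\langle\lambda,\bar c\rangle=1$ on it, the right side of (6) satisfies (R1). We prove two claims.

**(A)** If a $v$-sequence satisfies $\{a\}_\delta+t_j^2w'\subset F_C(x_j)$ for some $\delta>0$ and all large $j$, then

$$\limsup_j\ \max_{\Gamma(a,v)}\big(\langle p,w_j\rangle+q-\langle\lambda,w'\rangle\big)\le0 .$$

**(B)** Let $w'$ satisfy all inequalities in (6) strictly. Then there is no $v$-sequence with $w_j\to w$, together with points $y_j\to a$ in $D$, such that $y_j+t_j^2w'\notin F_C(x_j)$ for all $j$.

Applied to $w'+\varepsilon\bar c$, these claims and (2) give the two inclusions in (6). Then (A) gives (R2), since adding $o(1)\bar c$ to $w'$ produces an element of $\Delta_a(w_j)$.

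*Step 1: type I.* Uniformly over the indices $\tau$ that define $\Gamma(a,v)$,

$$0\le h_\tau(x_j,a+t_j^2w')=t_j^2\big(\langle\lambda,w'\rangle-\langle p,w_j\rangle-q\big)+o(t_j^2).$$

This proves (A).

If (B) fails, then along a subsequence $h_{\tau_j}(x_j,y_j+t_j^2w')<0$ with $\tau_j\to\tau$. Put $\zeta_j:=h_{\tau_j}(\bar x,y_j)\ge0$ and $\zeta_j':=\nabla_xh_{\tau_j}(\bar x,y_j)v$. By (3) and the sign condition, $\zeta_j'\ge-L\zeta_j$. Taylor's formula at $(\bar x,y_j)$ gives, for large $j$,

$$0\le(1-Lt_j)\zeta_j\le\zeta_j+t_j\zeta'_j\le-t_j^2(\ell+o(1)),$$

where $\ell:=\nabla h_\tau(\bar x,a)(w,w')+\frac12\nabla_{xx}^2h_\tau(\bar x,a)(v,v)$. Hence $\ell\le0$, $\zeta_j\to0$ and $\zeta_j'\to0$. So $\tau$ defines a triple of $\Gamma(a,v)$, and the assumption on $w'$ gives $\ell>0$. This is a contradiction.

*Step 2: three estimates for type II.* Let $i\le k$ with $b_i=0$, and let $(\lambda_i,p_i,q_i)$ be its triple.

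First, cellwise smoothness gives $V_i(0,s)=\sum_{l\neq i}\psi_{il}(s_l)+o(\|s\|)$ when $s_i=0$. Moreover, for every $\varepsilon\in(0,1)$,

$$V_i(0,s)\ge(1-\varepsilon)\sum_{l\ne i}\psi_{il}(s_l)\quad\text{for all small }s\in\Sigma_i. \tag{7}$$

To see this, note that all terms $\psi_{il}(s_l)$ are nonnegative. Let $s'$ be obtained from $s$ by setting to zero the coordinates with $\psi_{il}(s_l)>0$. Then $s'\in\Sigma_i$, so $V_i(0,s')\ge0$, and the segment $[s',s]$ lies in one cell. Along it, the partial derivatives in the altered coordinates differ from their nonzero values at the origin by a relative error at most $\varepsilon$. The mean value theorem gives (7).

Second, if $r\mathbf e_l\in\Sigma_i$ for all $r$ between $r_0$ and $r_1$, then

$$\int_0^1\psi_{il}\big((1-\theta)r_0+\theta r_1\big)\,d\theta\ge\tfrac12|r_1-r_0|\,\pi_{il}. \tag{8}$$

Indeed, moving the segment until it reaches $0$ does not increase the integral. If it contains $0$ and a fraction $\vartheta$ of it is positive, the integral equals $\frac12|r_1-r_0|(\alpha_{il}^+\vartheta^2+\alpha_{il}^-(1-\vartheta)^2)$, with $\infty\cdot0=0$. The minimum over $\vartheta$ is the right side of (8).

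For $l>k$, equality in (8) is therefore attained for every prescribed value of $r_1-r_0$. For $l\le k$ the function $\psi_{il}$ is linear, so it vanishes if both $\pm\mathbf e_l$ belong to $\Sigma_i$. Hence, for $l\le k$, equality holds for every admissible segment with endpoint $0$.

Third, consider a $v$-sequence and points $y_j\to a$. Suppose that $(w_j)$ is bounded or that $y_j-a=O(t_j)$. Put $s^j:=H(\bar x,y_j)$ and $\hat s^j:=H(x_j,y_j+t_j^2w')$. Since $H$ is $C^1$,

$$\hat s^j=s^j+t_jb+o(t_j). \tag{9}$$

We claim that

$$\hat s_i^j=s_i^j+t_j\int_0^1V_i(0,s^j+\theta t_jb)\,d\theta+t_j^2\Big(\langle\lambda_i,w'\rangle-\langle p_i,w_j\rangle+\tfrac12\partial_tV_i(0,0)\Big)+o(t_j^2). \tag{10}$$

As $\nabla h_i$ is Lipschitzian, $\hat s_i^j-h_i(\bar x+t_jv,y_j)$ equals $t_j^2(\langle\lambda_i,w'\rangle-\langle p_i,w_j\rangle)$ up to an error

$$O\big(t_j^2(t_j+\|y_j-a\|)(1+\|w_j\|)\big)=o(t_j^2).$$

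Next,

$$h_i(\bar x+t_jv,y_j)=s_i^j+t_j\int_0^1V_i\big(\theta t_j,H(\bar x+\theta t_jv,y_j)\big)\,d\theta .$$

The integrand equals $V_i(0,s^j+\theta t_jb)+\theta t_j\partial_tV_i(0,0)+o(t_j)$ uniformly in $\theta$. Here we use that $V_i$ is Lipschitzian and that all its pieces have the same $t$-derivative at the origin. This proves (10).

*Step 3: claim (A) for type II.* Fix $i\le k$ with $b_i=0$ and a set $P$ pivotal for $i$. Choose $\eta$ such that $\eta$ and $\eta+b$ lie in $\Sigma_i(P)$ and have nonzero $l$th coordinates for all $l\le k$, $l\ne i$.

Define $y_j$ by $s^j=t_j\eta$. Then $y_j\in D$, because $P\cup\{i\}\in\mathcal P$, and $y_j-a=O(t_j)$. By (9), for large $j$ the indices $l\le k$, $l\ne i$, with $\hat s_l^j\ge0$ form the set $P\notin\mathcal P$. The hypothesis of (A) therefore forces $\hat s_i^j\ge0$. By (10),

$$\limsup_j\big(\langle p_i,w_j\rangle-\langle\lambda_i,w'\rangle\big)\le\tfrac12\partial_tV_i(0,0)+\sum_{l\ne i}\int_0^1\psi_{il}(\eta_l+\theta b_l)\,d\theta .$$

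The coordinates of $\eta$ can be chosen independently. By the equality cases of (8), the infimum of the last sum is $\kappa_i$. This proves (A).

*Step 4: claim (B) for type II.* Suppose that (B) fails. Passing to a subsequence, we may assume that the sets

$$P_0:=\{l\le k:s^j_l\ge0\}\in\mathcal P,\qquad P_1:=\{l\le k:\hat s^j_l\ge0\}\notin\mathcal P$$

do not depend on $j$. Put $I^-:=P_0\setminus P_1$ and $I^+:=P_1\setminus P_0$. By (9) and $b_l\ge0$, each $l\in I^-$ satisfies $b_l=0$ and $s_l^j,\hat s_l^j=o(t_j)$. For $l\in I^+$ we have $s_l^j,\hat s_l^j=O(t_j)$.

We first select a suitable sheet. Let $J$ be the set of $i\in I^-$ that have no pivotal set $P$ with $P_0\cap P_1\subset P\subset P_0$. Removing the elements of $J$ from $P_0$ one at a time, we never leave $\mathcal P$. Adding $I^+$, we find that $P_1\cup(I^-\setminus J)\in\mathcal P$. Now remove the elements of $I^-\setminus J$ one at a time. We end at $P_1\notin\mathcal P$, so some $i\in I^-\setminus J$ has a pivotal set containing $I^+$.

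Since $i\notin J$, it also has a pivotal set $P$ with $P_0\cap P_1\subset P\subset P_0$, and this set misses $I^+$. Thus both $\pm\mathbf e_l$ lie in $\Sigma_i$ for $l\in I^+$. Consequently

$$\psi_{il}\equiv0\quad\text{and}\quad\pi_{il}=0\qquad\text{for all }l\in I^+. \tag{11}$$

Let $\tilde s^j(\theta)$ be the vector $(1-\theta)s^j+\theta\hat s^j$ with its coordinates in $I^-\cup I^+$ replaced by zero. Then $\tilde s^j(\theta)\in\Sigma_i(P)$ for $\theta\in[0,1]$. The coordinates in $I^-$ are $o(t_j)$. Those in $I^+$ are $O(t_j)$, and the corresponding partial derivatives of $V_i$ tend to zero by (11). Hence, uniformly in $\theta$,

$$V_i(0,s^j+\theta t_jb)=V_i(0,\tilde s^j(\theta))+o(t_j).$$

By (7), (8) and (9),

$$\int_0^1V_i(0,s^j+\theta t_jb)\,d\theta\ge\frac{1-\varepsilon}2\,t_j\sum_{l\notin I^-\cup I^+}|b_l|\pi_{il}+o(t_j)=(1-\varepsilon)t_j\kappa_i+o(t_j).$$

The last equality holds because $b_l=0$ on $I^-$ and $\pi_{il}=0$ on $I^+$. Insert this in (10), use $s_i^j\ge0$, and let $\varepsilon\downarrow0$. We obtain

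$$\liminf_j t_j^{-2}\hat s_i^j\ge\langle\lambda_i,w'\rangle-\langle p_i,w\rangle-q_i>0.$$

This contradicts $i\notin P_1$. □

**Remark 3** Let $D=A+C$, where $A$ is compact and each point of $A$ is of type I or II. By Lemma 2 and Proposition 2, $F$ is regular in every $F$-critical direction, for the singletons of $A$.

Moreover, a unit vector is $F$-critical exactly when it satisfies the sign condition at all points of $A$. For the converse of Lemma 2, note that (6), Proposition 1(b), (c) and compactness give $r\bar c\in\Delta_D(0)$ for large $r$. Hence $\varphi(\bar x+tv)\le(r+1)t^2$ for small $t$.

## 4 Primal second-order optimality conditions

We return to normed spaces, fix a test family $\mathcal E$, and abbreviate $K^2:=K^2(S,\bar x,v)$. For a local weak l-minimal point one may take $\rho=0$ in the next result.

**Proposition 3** *Let $\rho\in\mathbb R$ with $\rho\le\gamma$, and let $v\in X$.*

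(i) *No $w\in K^2$ satisfies*

$$\Delta_G(w)\cap-\operatorname{int}Q\ne\emptyset\quad\text{and}\quad\Delta_E(w)\cap(\rho\|v\|^2\bar c-\operatorname{int}C)\ne\emptyset\ \text{ for all }E\in\mathcal E. \tag{12}$$

(ii) *Suppose that $\dim X=n$ and $v\ne0$, and that $K^2$ and the graphs of $\Delta_G$ and of all $\Delta_E$ are convex. Then (i) remains true with $\mathcal E$ replaced by $n$ suitable members of $\mathcal E$, not necessarily distinct.*

*Proof* (i) Suppose that $w$ satisfies (12). By Proposition 1(a), each $\Delta_E(w)$ contains a point $r_E\bar c$ with $r_E<\rho\|v\|^2$. By Proposition 1(b), (c) and compactness, $r\bar c\in\Delta_D(w)$ for some $r<\rho\|v\|^2$.

Take a $v$-sequence in $S$ with $w_j\to w$, and take $w''\in\Delta_G(w)\cap-\operatorname{int}Q$. Applying (1) to $Q$ and its interior point $-w''$, we get $x_j\in B$ for large $j$. By (2), $\limsup_j t_j^{-2}\varphi(x_j)\le r$. On the other hand, $\rho\le\gamma$ and $\varphi(\bar x)=0$ give $\liminf_j t_j^{-2}\varphi(x_j)\ge\rho\|v\|^2$. This is a contradiction.

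(ii) Let $W$ be the set of $w\in K^2$ satisfying the first relation in (12). Let $W_E$ be the set of $w\in X$ satisfying the second for the given $E$. By convexity and Proposition 1(a), (b), Lemma 1 applies with $\Omega=\mathcal E$. □

The sufficient condition uses the same derivatives.

**Proposition 4** *Let $\dim X<\infty$ and $\rho\in\mathbb R$, and let $F$, $G$ and $S$ be regular in every direction $v\in\mathcal K$. Suppose that for each $v\in\mathcal K$ there are $\rho'>\rho$ and $E_1,\dots,E_N\in\mathcal E$ with*

$$\inf_{w\in K^2}\Big\{d(0,\Delta_G(w))+\sum_{i=1}^Nd(\rho'\bar c,\Delta_{E_i}(w))\Big\}>0. \tag{13}$$

*Then $\gamma>\rho$.*

*Proof* Suppose that $\gamma\le\rho$. There are $x_j\in B\setminus\{\bar x\}$ with $t_j:=\|x_j-\bar x\|\to0$ and $\limsup_j t_j^{-2}\varphi(x_j)\le\rho$. We may assume that $(x_j-\bar x)/t_j\to v$. Then $(x_j)$ is a $v$-sequence and $v\in\mathcal K$.

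Take $\rho'$ and $E_1,\dots,E_N$ for this $v$. For large $j$ we have $D+t_j^2\rho'\bar c\subset F_C(x_j)$. By the regularity of $F$ and $G$, the expression in braces tends to zero along $(w_j)$. By the regularity of $S$, there are $u_j\in K^2$ with $u_j-w_j\to0$. By (R1), the expression also tends to zero along $(u_j)$, which contradicts (13). □

## 5 Dual second-order optimality conditions

A *multiplier of length $N$* is a system $\mu=(E_1,y_1^*,\dots,E_N,y_N^*,z^*)$ with $E_i\in\mathcal E$, $y_i^*\in C^+$ and $z^*\in Q^+$, where the functionals are not all zero. Put $|\mu|:=\sum_i\langle y_i^*,\bar c\rangle$. Let $\mathcal M_N$ be the set of multipliers of length $N$ with $|\mu|=1$. Define

$$\mathcal R:=\bigcup_{w\in K^2}\Delta_{E_1}(w)\times\dots\times\Delta_{E_N}(w)\times\Delta_G(w),$$

$$\Theta(v,\mu):=\inf\Big\{\sum_{i=1}^N\langle y_i^*,w_i'\rangle+\langle z^*,w''\rangle:(w_1',\dots,w_N',w'')\in\mathcal R\Big\}.$$

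We begin with necessary conditions of Fritz John type.

**Proposition 5** *Let $\rho\in\mathbb R$ with $\rho\le\gamma$, and let $v\in X$.*

(i) *If $\mathcal E=\{E_1,\dots,E_N\}$, then for every convex set $M\subset\mathcal R$ there is a multiplier on these sets such that*

$$\sum_i\langle y_i^*,w_i'\rangle+\langle z^*,w''\rangle\ge\rho\|v\|^2|\mu|\quad\text{on }M.$$

(ii) *Under the assumptions of Proposition 3(ii), there is a multiplier of length $n$ with $\Theta(v,\mu)\ge\rho\|v\|^2|\mu|$.*

*Proof* (i) We may assume $M\neq\emptyset$. By Proposition 3(i), $M$ does not meet the open convex set $(\rho\|v\|^2\bar c-\operatorname{int}C)^N\times(-\operatorname{int}Q)$. A separating functional is bounded above on this set, so its components lie in $C^+$ and $Q^+$. Its supremum there is $\rho\|v\|^2|\mu|$.

(ii) Apply the same argument to the $n$ sets given by Proposition 3(ii) and to $M=\mathcal R$, which is now convex. □

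**Remark 4** Proposition 5(i) contains [15, Proposition 7] without its Lipschitz assumption. Take $\mathcal E=\{D\}$ and $\rho=0$. Let $v'\in-\partial C$ and $v''\in-\partial Q$, and let

$$M_0:=\bigcup_{w\in K^2}D^2_{H_-}F_C(\bar x,v,v')(w)\times D^2_{H_-}G_Q(\bar x,v,v'')(w)$$

be the set assumed convex there. By Proposition 1(d), the convex set $M:=M_0-K(-C,v')\times K(-Q,v'')$ lies in $\mathcal R$.

If $M_0\ne\emptyset$, the resulting multiplier is nonnegative on $M_0$. It vanishes at $v'$ and $v''$, since the two cones contain the lines spanned by these vectors. If $M_0=\emptyset$, take $z^*=0$ and any nonzero $y^*\in C^+$ vanishing at $v'$.

The improvement is strict. Let $X=S=Y=Z=\mathbb R$, $C=Q=\mathbb R_+$, $F(x)=\{-x^2\}$ and $G(x)=\{x^2-1\}$. The nonminimal point $0$ satisfies the rule of [15] with $y^*=z^*=1$. It violates Proposition 5 with $\rho=0$ and $v=1$, because $\Delta_G(w)=\mathbb R$ and $\Delta_D(w)=[-1,\infty)$.

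We can now prove the main result.

**Proposition 6** *Let $\dim X=n$, and let $F$, $G$ and $S$ be regular in every direction $v\in\mathcal K$.*

(i) *If $\bar x$ is a local weak l-minimal point, then each $v\in\mathcal K$ has a multiplier of length $n$ with $\Theta(v,\mu)\ge0$. If each $v\in\mathcal K$ has a multiplier with $\Theta(v,\mu)>0$, then $\bar x$ is a strict local l-minimal point of order two.*

(ii) *Suppose also that for each $v\in\mathcal K$ there is $w_0\in K^2$ with $\Delta_G(w_0)\cap-\operatorname{int}Q\ne\emptyset$. Then*

$$\gamma=\inf_{v\in\mathcal K}\ \sup_{\mu\in\mathcal M_n}\Theta(v,\mu). \tag{14}$$

*Moreover, $\bar x$ is a strict local l-minimal point of order two if and only if each $v\in\mathcal K$ has a multiplier $\mu\in\mathcal M_n$ with $\Theta(v,\mu)>0$.*

*Proof* Let $\rho\in\mathbb R$. We first show:

(α) if each $v\in\mathcal K$ has a multiplier with $\Theta(v,\mu)>\rho|\mu|$, then $\gamma>\rho$.

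Given $v$ and $\mu$, choose $\rho'>\rho$ with $\Theta(v,\mu)>\rho'|\mu|$. Let $L_0$ be the largest norm of the functionals in $\mu$. On $\mathcal R$,

$$0<\Theta(v,\mu)-\rho'|\mu|\le\sum_i\langle y_i^*,w_i'-\rho'\bar c\rangle+\langle z^*,w''\rangle\le L_0\Big(\sum_i\|w_i'-\rho'\bar c\|+\|w''\|\Big).$$

Hence (13) holds, and (α) follows from Proposition 4. Together with Proposition 5(ii), and with $\rho=0$, this proves (i).

Under the assumption of (ii), we next show:

(β) if $\rho\le\gamma$, then each $v\in\mathcal K$ has some $\mu\in\mathcal M_n$ with $\Theta(v,\mu)\ge\rho$.

Let $\mu$ be given by Proposition 5(ii). If some $\Delta_{E_i}(w_0)$ is empty, then $\Delta_{E_i}$ is empty everywhere by (R1). Every element of $\mathcal M_n$ on the same sets then has $\Theta=+\infty$.

Otherwise, suppose that $|\mu|=0$. Then all $y_i^*$ vanish and $z^*\ne0$. For $w''\in\Delta_G(w_0)\cap-\operatorname{int}Q$ we get $0\le\Theta(v,\mu)\le\langle z^*,w''\rangle<0$, which is impossible. So $|\mu|>0$, and dividing the functionals by $|\mu|$ proves (β).

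By (β), the right side of (14) is at least every real $\rho\le\gamma$. By (α), $\gamma$ exceeds every real $\rho$ below the right side. This proves (14). The last assertion follows from (α) with $\rho=0$ and from (β) with $0<\rho\le\gamma$. □

For the objectives of Sect. 3, regularity is automatic and the criterion involves only the numbers (5). A problem without the map $G$ is included by taking $G\equiv\{-1\}$ and $Q=\mathbb R_+$.

**Corollary 1** *Let $X=\mathbb R^n$, $Y=\mathbb R^m$ and $B=S$, where $S$ is regular in every critical direction. Let $F(\bar x)+C=A+C$, where $A$ is compact and each point of $A$ is of type I or II. Then*

$$\gamma=\inf_{v\in\mathcal K}\ \sup\Big\{\sum_{i=1}^n\theta_iq_i+\inf_{w\in K^2(S,\bar x,v)}\Big\langle\sum_{i=1}^n\theta_ip_i,w\Big\rangle\Big\}. \tag{15}$$

*The supremum is taken over weights $\theta_i\ge0$ with sum $1$ and over triples $(\lambda_i,p_i,q_i)\in\bigcup_{a\in A}\Gamma(a,v)$.*

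*Moreover, $\gamma>0$ if and only if, for each $v\in\mathcal K$, the expression in braces is positive for some choice of weights and triples. If $\bar x\in\operatorname{int}S$, this means*

$$\sum_{i=1}^n\theta_ip_i=0,\qquad\sum_{i=1}^n\theta_iq_i>0 .$$

*Proof* The data are regular by Remark 3. For $v\in\mathcal K$, the regularity of $S$ gives $K^2\neq\emptyset$. Each $\lambda_i$ is bounded below on the nonempty set (6), which is stable under adding $C$. Hence $\lambda_i\in C^+$. The choice $y_i^*=\theta_i\lambda_i$, $z^*=0$ gives an element of $\mathcal M_n$, and by (6) its value $\Theta$ is at least the expression in braces. By Proposition 6, this proves the inequality $\ge$ in (15) and the sufficiency.

Conversely, let $\rho\le\gamma$ be real and $v\in\mathcal K$. By Proposition 3(ii) and (6), there are $a_1,\dots,a_n\in A$ such that no $w\in K^2$ satisfies $\langle p,w\rangle+q<\rho$ for all triples in the compact set $\Omega:=\bigcup_i\Gamma(a_i,v)$. In particular $\Omega\ne\emptyset$. Since $\langle p,v\rangle=0$, Lemma 1 shows that $n$ triples already have this property.

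Separating the convex set $\{(\langle p_i,w\rangle+q_i)_{i\le n}:w\in K^2\}$ from $(-\infty,\rho)^n$ gives weights for which the expression in braces is at least $\rho$. This proves the reverse inequality and the necessity. □

In the next three examples $C=\mathbb R^2_+$, $\bar c=(1,1)$, $B=X$ and $\bar x=0$. In the first two, $X=\mathbb R$ and we write $y=r(1,1)+\xi(1,-1)$. The set $F(x)$ is the graph of a function $r=f(x,\xi)$, $|\xi|\le\frac12$, whose slopes lie in $(-1,1)$ for small $x$. Every point of $A=F(0)$ is of type II. At the endpoints, the second sheet is the line $r=f(x,\pm\frac12)\pm\xi-\frac12$.

**Example 1** (a jump of curvature) For $\nu\in\mathbb R$, let

$$f(x,\xi):=\tfrac12\max\{\xi+x,0\}^2-\tfrac12x\xi-\nu x^2.$$

Since $\partial_xf(0,\xi)=|\xi|/2$, we have $\mathcal K=\{-1\}$, and only the origin carries a triple. There $h_1=r-f$, the seam is $h_2=\xi+x$, and

$$V_1(t,s)=\tfrac12|s_2|+(2\nu-\tfrac12)t,\qquad b_2=-1,\qquad\alpha^\pm_{12}=\tfrac12,\qquad\kappa_1=\tfrac18 .$$

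Corollary 1 gives $\gamma=\frac18-\nu$. A direct calculation confirms that $\varphi(-t)=(\frac18-\nu)t^2$ for small $t>0$.

For $0<\nu<\frac18$, the point $0$ is therefore strictly minimal of order two. Yet every fixed finite subset of $F(0)$ lies in $F(-t)+\operatorname{int}C$ for all small $t>0$. Minimality is certified by the moving point $\xi=t/2$, and $\kappa_1$ accounts for this motion. The sufficient condition of [15] does not apply, since $F(-t)\not\subset F(0)+C$.

**Example 2** (a re-entrant corner) Let

$$f(x,\xi):=\min\{\tfrac12\xi+x\xi+\nu x^2,\ -\tfrac12\xi-x\}.$$

Here $\mathcal K=\{1\}$, and again only the origin carries a triple. The sheets there are $h_1=r-\frac12\xi-x\xi-\nu x^2$ and $h_2=r+\frac12\xi+x$, and $\mathcal P$ consists of the nonempty sets. We find $b=(0,1)$ and, to first order, $V_1=s_1-s_2+(1-2\nu)t$. Thus $\alpha_{12}^-=1$, $\alpha_{12}^+=\infty$, $\kappa_1=\frac12$ and $\gamma=\nu-1$.

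For $0<\nu<1$ the point $0$ is not minimal, although the only sheet with zero speed at the corner rises there by $\nu x^2$.

**Example 3** (the length $n$ is needed) Let $n\ge2$ and $x=(x',x_n)\in\mathbb R^{n-1}\times\mathbb R$, with the Euclidean norm. Let $p_1,\dots,p_n\in\mathbb R^{n-1}$ be affinely independent with sum zero, and put

$$F(x):=\{(i,-i)+(\langle p_i,x'\rangle+x_n^2)\bar c:\ i=1,\dots,n\}.$$

The points $a_i=(i,-i)$ are of type I, and $\mathcal K=\{(0,\pm1)\}$. We have $\Delta_{a_i}(w)=(\langle(p_i,0),w\rangle+1)\bar c+C$, so $\gamma=1$. A multiplier with $\Theta>-\infty$ must give a nontrivial nonnegative combination of the $p_i$ equal to zero. It therefore uses all $n$ points.

**Example 4** ((R2) cannot be omitted) Let $B=X=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R_+$, $\bar c=1$ and $F=\{f\}$, where

$$f(x):=\min\Big\{|x_2|+x_1^2,\ \big||x_2|-|x_1|^{3/2}\big|-x_1^2\Big\}.$$

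This function is locally Lipschitzian. At $\bar x=0$ we have $\mathcal K=\{(\pm1,0)\}$ and $\Delta_D(w)=[|w_2|+1,\infty)$. So (R1) holds, and $\Theta=1$ for $y^*=1$, $z^*=0$. Nevertheless $f(t,t^{3/2})=-t^2$.

## 6 Conclusion

Localizing the excess-based derivative of [15] gives necessary multiplier rules without Lipschitz assumptions. For regular data on a finite-dimensional decision space it also gives sufficient rules. Under a Slater-type condition these characterize strict minimality of order two and determine the growth modulus. For fronts of types I and II the criterion is explicit, and formula (4) measures the effect of corners and jumps of curvature. We have not treated the asymptotic derivatives of [15], sufficiency in infinite-dimensional decision spaces, or the regularity of nonconvex fronts whose sheets or seams meet nontransversally.
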